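# Convergence in the Discrete Brezis-Ekeland Principle by a Time Shift

Claude

*Autonomous unpublished manuscript*

Consider the gradient flow of a proper, convex, lower semicontinuous functional on a Hilbert space, with square-integrable forcing and an initial datum of finite energy. Stefanelli proved that discrete trajectories along which his discrete Brezis-Ekeland functional tends to zero converge to the flow strongly in $H^1$, provided that the largest time-step tends to zero and the discrete forcing converges in $L^2$. We give an elementary proof under the same assumptions. Testing Fenchel's inequality for one trajectory with a time shift of another shows that the time derivatives form a Cauchy sequence. The proof needs no weak compactness, no lower semicontinuity theorem for integral functionals, no chain rule, and no prior knowledge that the flow exists or is unique.

*Keywords:* Gradient flow, Brezis-Ekeland principle, Euler method, strong convergence, Steklov average

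*Mathematics Subject Classification:* 35K55, 47J35

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $0<T<\infty$. We study the approximation of solutions $u\in H^1(0,T;H)$ of the *gradient flow*

$$u'+\partial\phi(u)\ni f\quad\text{a.e. in }(0,T),\qquad u(0)=u_0. \tag{1}$$

Our standing assumptions are

$$\begin{gathered}\phi:H\to(-\infty,\infty]\ \text{ is proper, convex, and lower semicontinuous},\\ f\in L^2(0,T;H),\qquad \phi(u_0)<\infty.\end{gathered} \tag{2}$$

Take a partition $\{0=t^0<\dots<t^N=T\}$ and data $f^1,\dots,f^N\in H$, and write $\tau^i=t^i-t^{i-1}$ and $\delta u^i=(u^i-u^{i-1})/\tau^i$. The *backward Euler scheme* is

$$\delta u^i+\partial\phi(u^i)\ni f^i\quad (i=1,\dots,N),\qquad u^0=u_0. \tag{3}$$

*Stefanelli* [14] associated with it the functional $K_N:H^{N+1}\to[0,\infty]$ given by

$$\begin{aligned}K_N(u^0,\dots,u^N)={}&\Big(\sum_{i=1}^N\tau^i\big(|\delta u^i|^2-(f^i,\delta u^i)\big)+\phi(u^N)-\phi(u_0)\Big)^+\\&+\sum_{i=1}^N\tau^i\Big(\phi(u^i)+\phi^*(f^i-\delta u^i)-(f^i,u^i)+\frac{\tau^i}{2}|\delta u^i|^2\Big)\\&+\frac12|u^N|^2-\frac12|u^0|^2+\frac12|u^0-u_0|^2,\end{aligned} \tag{4}$$

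where $\phi^*(\xi)=\sup_{z\in H}\{(\xi,z)-\phi(z)\}$. He established the following two facts.

> **(Characterization)** The zeros of $K_N$ are exactly the solutions of (3).

> **(Convergence)** Suppose that the largest time-step tends to zero and that the discrete forcing converges to $f$ strongly in $L^2(0,T;H)$. If $K_N$ tends to zero along a sequence of discrete trajectories, then their piecewise affine interpolants converge strongly in $H^1(0,T;H)$ to the solution of (1).

The second is the main result of [14] (Theorem 4.1 there), and our purpose is to give it a simpler proof.

The original proof extracts a weakly convergent subsequence and passes to the limit by the weak lower semicontinuity of convex integral functionals. It identifies the limit through the continuous Brezis-Ekeland principle and recovers the whole sequence by uniqueness. Strong convergence then comes from the convergence of norms, which rests on the chain rule for nonsmooth convex functionals [5, Lemme 3.3].

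We replace this chain of results by one choice of test function. Given two approximate solutions, we insert each of them, shifted forward in time by $h$, into Fenchel's inequality for the other. When the two inequalities are added, the integrals of $\phi$ cancel except at the ends of the time interval. The remainder is controlled by the first line of (4), and completing a square shows that the derivatives form a Cauchy sequence in $L^2$. Since the convergence is strong from the outset, the limit can be identified pointwise.

The theorem is Stefanelli's, and only the proof is offered as new. It retains the full generality of the statement: the time-steps are arbitrary, $K_N$ may tend to zero at any rate, and $\phi$ is subject to no growth or compactness condition.

## 2. The discrete Brezis-Ekeland principle

Denote the Fenchel gap by

$$\ell(x,\xi)=\phi(x)+\phi^*(\xi)-(\xi,x).$$

The definition of $\phi^*$ shows that $\ell\ge0$, that $\ell(x,\xi)=0$ if and only if $\xi\in\partial\phi(x)$, and that, whenever $\phi(x)<\infty$,

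$$(\xi,z-x)\le\phi(z)-\phi(x)+\ell(x,\xi)\qquad\forall z\in H. \tag{5}$$

The principle of *Brezis & Ekeland* [6] and *Nayroles* [10] describes the solutions of (1) as the zeros of $\int_0^T\ell(u,f-u')+\frac12|u(0)-u_0|^2$. To put (4) in a similar form, set $\xi^i=f^i-\delta u^i$ and sum the identities

$$\tau^i(\delta u^i,u^i)=\frac12|u^i|^2-\frac12|u^{i-1}|^2+\frac{(\tau^i)^2}{2}|\delta u^i|^2.$$

This expresses $K_N$ as a sum of three nonnegative terms:

$$K_N=\Big(\phi(u^N)-\phi(u_0)-\sum_{i=1}^N\tau^i(\xi^i,\delta u^i)\Big)^++\sum_{i=1}^N\tau^i\ell(u^i,\xi^i)+\frac12|u^0-u_0|^2. \tag{6}$$

**Lemma 2.1 ([14, Lemma 2.2]).** *Assume (2). Then $K_N(u^0,\dots,u^N)=0$ if and only if $(u^0,\dots,u^N)$ solves (3).*

We recall the short proof in Section 3. The lemma is not used in the proof of convergence.

### 2.1. Earlier work

Strong $L^2$ convergence of the time derivatives for the implicit scheme goes back at least to *Véron* [15]. *Lemaire* [8] used a discrete Brezis-Ekeland functional to study long-time behavior. Existence proofs by minimization were given by *Ghoussoub & Tzou* [7] and, for doubly nonlinear equations, by *Pinzi, Riva & Savaré* [12]. Recent developments also include a metric version of the principle [3] and a posteriori error identities based on it [2].

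The ingredients of our argument have well-known precedents. Adding the variational inequalities of two trajectories is the usual way to estimate their uniform distance; for the Euler scheme see *Nochetto, Savaré & Verdi* [11]. Time shifts in a convexity inequality are the device behind the integration-by-parts formula of *Alt & Luckhaus* [1, Lemma 1.5]. *Bögelein, Duzaar & Marcellini* [4] test a variational solution with its own time mollification to bound its time derivative, and mollifications of two solutions enter comparison arguments such as the one in [13].

The step that we have not found in the literature is to exchange the shifts between two *approximate* solutions so as to obtain the Cauchy property of their *derivatives*.

## 3. Characterization and well-posedness

*Proof of Lemma 2.1.* The last two terms in (6) vanish exactly when (3) holds. In that case $\xi^i\in\partial\phi(u^i)$ gives $\phi(u^i)-\phi(u^{i-1})\le\tau^i(\xi^i,\delta u^i)$. Summing over $i$ shows that the first term vanishes too. □

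The scheme (3) has exactly one solution, because for every $x\in H$ and $\tau>0$ there is a unique $y\in H$ with $x-y\in\tau\partial\phi(y)$ (*Moreau* [9]). Problem (1) has at most one solution, since any two satisfy $\frac{d}{dt}|u-v|^2\le0$ by the monotonicity of $\partial\phi$.

## 4. Convergence

Consider a sequence of partitions $\{0=t_n^0<\dots<t_n^{N_n}=T\}$ with largest steps $\tau_n$. Let data $f_n^i$ be given, and let $K_n$ be the corresponding functionals (4). For $u_n=(u_n^0,\dots,u_n^{N_n})$, we write $\widehat u_n$ for the continuous piecewise affine interpolant. The step functions $\overline u_n$ and $\overline f_n$ take the values $u_n^i$ and $f_n^i$ on $(t_n^{i-1},t_n^i]$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the scalar product and the norm of $L^2(0,T;H)$. For $g$ in this space, extended by zero beyond $T$, and for $0<h<T$, the Steklov average is

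$$M_hg(t)=\frac1h\int_0^h g(t+s)\,ds.$$

Being an average of translations, it satisfies

$$\|M_hg\|\le\|g\|,\qquad \|M_hg-g\|\to0\quad\text{as }h\to0. \tag{7}$$

**Theorem 4.1 (Convergence).** *Assume (2). Let $\tau_n\to0$, let $\overline f_n\to f$ strongly in $L^2(0,T;H)$, and let $K_n(u_n)\to0$. Then $\widehat u_n$ converges strongly in $H^1(0,T;H)$, and its limit solves (1).*

*Proof.* After discarding finitely many terms, we may assume that $K_n(u_n)\le1$. In particular, the step functions $\phi(\overline u_n)$ are finite. Put

$$\xi_n=\overline f_n-\widehat u_n',\qquad \ell_n=\ell(\overline u_n,\xi_n).$$

By (6) and (5), we have $\widehat u_n(0)\to u_0$, $\int_0^T\ell_n\to0$, and

$$\phi(\widehat u_n(T))-\phi(u_0)\le\langle\xi_n,\widehat u_n'\rangle+K_n(u_n), \tag{8}$$

$$(\xi_n,z-\overline u_n)\le\phi(z)-\phi(\overline u_n)+\ell_n\quad\text{for all }z\in H,\text{ off the nodes}. \tag{9}$$

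*Step 1: Bounds.* The functional $\phi$ has a continuous affine minorant, and $|\widehat u_n(T)|\le|\widehat u_n(0)|+T^{1/2}\|\widehat u_n'\|$. Hence (8) gives $\|\widehat u_n'\|^2\le C(1+\|\widehat u_n'\|)$, with $C$ independent of $n$. Thus $\widehat u_n'$, $\widehat u_n$, and $\xi_n$ are bounded in $L^2(0,T;H)$, and the Cauchy-Schwarz inequality yields

$$|\overline u_n(t)-\widehat u_n(t)|\le C\tau_n^{1/2},\qquad|\widehat u_n(t)-\widehat u_n(0)|\le Ct^{1/2}. \tag{10}$$

*Step 2: The Cauchy property.* We write $o(1)$ for any quantity $r=r(h,m,n)$ such that

$$\lim_{h\to0}\ \limsup_{m,n\to\infty}|r|=0.$$

For instance, $\tau_n^{1/2}/h$ and $\frac1h\int_0^T\ell_m$ are $o(1)$. Extend $\widehat u_n$ and $\overline u_n$ beyond $T$ by the constant $\widehat u_n(T)$, so that $\widehat u_n(\cdot+h)=\widehat u_n+hM_h\widehat u_n'$.

Take (9) with index $m$ at time $t$, and choose $z=\overline u_n(t+h)$. Integrate over $(0,T)$ and divide by $h$. By (10), replacing bars with hats on the left costs $o(1)$, so

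$$\begin{aligned}\langle\xi_m,M_h\widehat u_n'\rangle+\frac1h\langle\xi_m,\widehat u_n-\widehat u_m\rangle\le{}&\frac1h\int_0^T\big(\phi(\overline u_n)-\phi(\overline u_m)\big)\\&+\Big[\phi(\widehat u_n(T))-\frac1h\int_0^h\phi(\overline u_n)\Big]+o(1).\end{aligned} \tag{11}$$

Again by (10), $\sup_{(0,h]}|\overline u_n-u_0|=o(1)$. The lower semicontinuity of $\phi$ at $u_0$ therefore gives $\frac1h\int_0^h\phi(\overline u_n)\ge\phi(u_0)+o(1)$. By (8), the square bracket is at most $\langle\xi_n,\widehat u_n'\rangle+o(1)$.

Now add (11) to the same inequality with $m$ and $n$ exchanged. The integrals of $\phi$ over $(0,T)$ cancel. The second terms on the left add up to

$$\frac1h\langle\xi_m-\xi_n,\widehat u_n-\widehat u_m\rangle=\frac1{2h}|\widehat u_n(T)-\widehat u_m(T)|^2+o(1),$$

because $\overline f_n$ and $\widehat u_n(0)$ converge. Dropping the square, we are left with

$$\langle\xi_m,M_h\widehat u_n'-\widehat u_m'\rangle+\langle\xi_n,M_h\widehat u_m'-\widehat u_n'\rangle\le o(1).$$

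Since $\|M_h\overline f_n-\overline f_m\|=o(1)$ by (7), this reads

$$\langle\xi_m,\xi_m-M_h\xi_n\rangle+\langle\xi_n,\xi_n-M_h\xi_m\rangle\le o(1).$$

Apply $2\langle a,a-b\rangle=\|a-b\|^2+\|a\|^2-\|b\|^2$ to both terms. As $M_h$ does not increase norms, we obtain

$$\|\xi_m-M_h\xi_n\|^2+\|\xi_n-M_h\xi_m\|^2\le o(1).$$

Hence, for every $\varepsilon>0$, there are $h$ and $n$ such that all $\xi_m$ with $m\ge n$ lie within distance $\varepsilon$ of the single function $M_h\xi_n$. So $(\xi_m)$ is a Cauchy sequence in $L^2(0,T;H)$.

*Step 3: The limit.* Both $\widehat u_n'=\overline f_n-\xi_n$ and $\widehat u_n(0)$ converge strongly. Therefore $\widehat u_n\to u$ in $H^1(0,T;H)$ for some $u$ with $u(0)=u_0$, and $\overline u_n\to u$ uniformly by (10). Along a subsequence, $\xi_n(t)\to f(t)-u'(t)$ and $\ell_n(t)\to0$ for almost every $t$. At such $t$, inequality (9) and the lower semicontinuity of $\phi$ give

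$$\phi(u(t))+\big(f(t)-u'(t),z-u(t)\big)\le\phi(z)\qquad\forall z\in H.$$

This says that $f(t)-u'(t)\in\partial\phi(u(t))$. □

The shift $h$ is unrelated to the partitions, and the errors are divided by $h$ rather than by a time-step. This is why no relation between $K_n(u_n)$ and the step sizes is required.

### 4.1. Existence via the discrete principle

The proof constructs the solution of (1), so it also recovers the classical existence theorem [5], in the form of [14, Lemma 4.3] with strong convergence.

**Corollary 4.2.** *Under (2), problem (1) has exactly one solution in $H^1(0,T;H)$. If $\tau_n\to0$ and $f_n^i$ is the mean of $f$ over $(t_n^{i-1},t_n^i)$, then the piecewise affine interpolants of the solutions of (3) converge to it strongly in $H^1(0,T;H)$.*

*Proof.* The local means converge to $f$ in $L^2(0,T;H)$. The solutions $u_n$ of (3) satisfy $K_n(u_n)=0$ by Lemma 2.1, so Theorem 4.1 applies. Uniqueness was noted in Section 3. □
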